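# Optimal equivariant prediction when the predictor covariance is known only through matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Gaussian linear model with $n$ observations and $d$ predictors, optimal equivariant prediction is understood at two extremes. If the predictor covariance $\Sigma$ is known, ridge regression is asymptotically optimal. If it is unknown, a James-Stein estimator is asymptotically optimal for $d<n$, and the only equivariant estimator for $d>n$ is zero. We ask how much of $\Sigma$ accounts for the difference, by allowing the estimator $k$ adaptively chosen products $\Sigma v$. For $d\ge n+2$, non-trivial prediction requires exactly $d-n$ products: with fewer, no estimator, equivariant or not, has smaller maximum risk than zero at a given signal-to-noise ratio. For $d/n\to\rho\in(0,\infty)$, we find the optimal asymptotic equivariant risk for every $k$, together with explicit optimal estimators. If $\rho\ne1$, each product beyond the first $(d-n)_+$ acts on the risk by a fixed Möbius map, whose attracting fixed point is the risk of ridge regression. If $d=n$, the passage from trivial prediction to ridge regression takes on the order of $\sqrt n$ products and follows an explicit curve.

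**AMS 2000 subject classifications:** Primary 62J07; secondary 62C20, 65F10.

**Keywords and phrases:** Equivariance, inverse Wishart distribution, James-Stein estimator, Krylov subspace, out-of-sample prediction, ridge regression.

## 1. Introduction

Suppose that outcomes $y=(y_1,\dots,y_n)^T$ and predictors $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times d}$ satisfy

$$y=X\beta+\epsilon, \tag{1}$$

where the predictors and errors are Gaussian and $\mathrm{Cov}(x_i)=\Sigma$. The aim is to predict a new outcome without any assumption, such as sparsity, that singles out a basis for the predictors.

Dicker (2013) formalized this by requiring equivariance under all changes of basis. He showed that, when $\Sigma$ is unknown, a James-Stein estimator is asymptotically optimal for $d/n\to\rho<1$, and that every equivariant estimator vanishes for $d>n$. He also pointed out that a known $\Sigma$ changes both conclusions. The ridge estimator $(X^TX+\lambda\Sigma)^{-1}X^Ty$ is equivariant, improves on James-Stein, and is useful for every $\rho$. With the right $\lambda$ it is asymptotically minimax (Dicker, 2016).

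How much of $\Sigma$ does one need in order to obtain these gains? We measure knowledge of $\Sigma$ by the number of products $\Sigma v$ that an estimator requests. Since $\Sigma v=E\{x_i(x_i^Tv)\}$, one product is the idealized result of one pass through a very large unlabeled data set, or of one exchange of $d$-vectors with its owner. Each $v$ may depend on the labeled data and on the earlier answers, and computation is unrestricted. Zero products and $d$ products give the two extremes above.

We obtain an impossibility result, an optimality result, and a comparison with the two extremes. The impossibility result (Theorem 1 in Section 3) holds in finite samples. With fewer than $d-n$ products, zero remains the only equivariant estimator, and it is minimax even among estimators that are not equivariant. With $d-n$ products, and $d\ge n+2$, it can be beaten.

The optimality result (Theorem 2 in Section 4) expresses the smallest equivariant risk through a scalar recursion, with one step for each further product. The lower bound covers every adaptive choice of products. It is attained by an estimator in a Krylov subspace, which reduces to the oracle James-Stein estimator when no products are used.

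The comparison (Section 5) comes from solving the recursion. With $(d-n)_++j$ products, the ridge risk is attained asymptotically if and only if

$$j(|n-d|+j)/n\to\infty .$$

For $\rho<1$, any diverging number of products is therefore as good as all of $\Sigma$. For $\rho>1$, the risk stays at its trivial value for $d-n-1$ products, falls by a constant at the next one, and then approaches the ridge risk geometrically. For $d=n$, the relevant scale is $\sqrt n$. Earlier work on iterative methods and query complexity, and the ideas that we borrow from it, are discussed in Section 5.3.

Section 2 fixes the setting, and Section 6 describes the scope of the results. The main proofs are in Appendix A and the supporting lemmas are in Appendix B.

## 2. Notation, definitions, and the statistical setting

We follow the notation of Dicker (2013). The predictors $x_i\sim N(0,\Sigma)$ and errors $\epsilon_i\sim N(0,\sigma^2)$ are all independent, and $\Sigma$ belongs to the set $PD(d)$ of positive definite matrices. The covariance matrix $V$ of $(y_i,x_i^T)$ encodes $(\beta,\Sigma,\sigma^2)$. The predictive risk and the class of models with signal-to-noise ratio $\eta^2$ are

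$$R_V(\hat\beta)=\sigma^{-2}E_V\{(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\},\qquad \Theta^d(\eta^2)=\{V;\ \beta^T\Sigma\beta/\sigma^2=\eta^2\}.$$

Throughout, $\eta>0$ is fixed and estimators may depend on it. Put

$$p=\min(n,d),\quad q=\max(n,d),\quad s=q-p,\quad m=(d-n)_+,$$

$$\theta_n^2=\eta^2p/d,\qquad \lambda=d/\eta^2=p/\theta_n^2 .$$

We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_A^2=x^TAx$, and $W_p(q)$ for the $p\times p$ Wishart law with $q$ degrees of freedom and identity scale. Standard Wishart facts are taken from Chapter 3 of Muirhead (1982).

We use one published result about the model. By Corollaries 2–3 of Dicker (2016), if $\Sigma=I$, $\sigma=1$ and $d/n\to\rho\in(0,\infty)$, then the minimax risk over $\|\beta\|=\eta$ and the risk of oracle ridge regression both converge to

$$R_r(\eta^2,\rho)=\frac1{2\rho}\Big[\eta^2(\rho-1)-\rho+\sqrt{\{\eta^2(\rho-1)-\rho\}^2+4\eta^2\rho^2}\Big]. \tag{2}$$

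## 3. Equivariance and covariance products

Estimators are measurable functions $\hat\beta(y,X,\Sigma)$, defined for all $y$, all $X$ of full rank and all $\Sigma\in PD(d)$.

**Definition 1.** An estimator is *LiSc* (linearly equivariant and scale invariant) if

$$\hat\beta(ty,tXB,t^2B^T\Sigma B)=B^{-1}\hat\beta(y,X,\Sigma) \tag{3}$$

for all $t>0$ and $B\in GL(d)$. It is a *$k$-product estimator* if it is a measurable function of $(y,X,\Sigma v_1,\dots,\Sigma v_k)$, where each query $v_i$ is a measurable function of $(y,X,\Sigma v_1,\dots,\Sigma v_{i-1})$.

Condition (3) is equation (15) of Dicker (2013). It restricts only the output; the queries need not be equivariant. Let $\mathscr E_k$ be the class of LiSc $k$-product estimators. The transformations in (3) preserve the loss and act transitively on $\Theta^d(\eta^2)$, so

$$r_k(\eta^2)=\inf_{\hat\beta\in\mathscr E_k}R_V(\hat\beta)$$

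is the same for all $V\in\Theta^d(\eta^2)$. It is non-increasing in $k$, and $r_0$ is the optimal LiSc risk studied by Dicker (2013). By (2), for any sequence $k$,

$$\liminf_{d/n\to\rho} r_k(\eta^2)\ge R_r(\eta^2,\rho). \tag{4}$$

**Theorem 1.** *Suppose that $d>n$.*

*(a) If $k<d-n$, then $\mathscr E_k$ contains only the zero estimator.*

*(b) If $k<d-n$, then every $k$-product estimator, LiSc or not, satisfies*

$$\sup_{V\in\Theta^d(\eta^2)}R_V(\hat\beta)\ge\eta^2 .$$

*(c) If $d\ge n+2$, then*

$$r_{d-n}(\eta^2)\le \eta^2-\frac{\theta_n^4}{\theta_n^2+n/(d-n-1)}<\eta^2 .$$

Part (a) with $k=0$ is Theorem 1(c) of Dicker (2013). In part (c), the products are spent on a basis of $\ker X$. They reveal which interpolating vector has the smallest $\Sigma$-norm, and the estimator is a multiple of that vector. If $d/n\to\rho>1$, the resulting improvement is bounded away from zero. By part (b), none of it can be guaranteed with one product fewer.

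## 4. Krylov estimators

### 4.1. The oracle estimator

Define

$$F(x;c,\theta^2)=\frac{x+c\theta^2}{1+c+c(x+c\theta^2)}$$

and the deterministic sequences

$$c_i=\frac{(s+2i-1)_+}{p},\qquad a_0=\theta_n^2,\qquad a_{i+1}=F(a_i;c_i,\theta_n^2). \tag{5}$$

Let

$$J=\begin{cases}(X^TX)^{-1}X^T,&d\le n,\\ \Sigma^{-1}X^T(X\Sigma^{-1}X^T)^{-1},&d>n,\end{cases}\qquad A=J^T\Sigma J,\qquad z=XJy .$$

For $d>n$, the matrix $J$ is determined by $XJ=I$ and $(\Sigma v)^TJ=0$ for $v\in\ker X$. In both cases, then, $J$ costs $m$ products, and each product with $A$ costs one more.

Given $j\ge0$, put $U=(z,Az,\dots,A^{j-1}z)$ and $P=U(U^TAU)^{+}U^T$, with $P=0$ if $j=0$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathrm{col}(AU)$ in $\mathrm{col}(X)$. With $\mu=a_j+c_j\theta_n^2$, set

$$\hat e=(I+P/\lambda+\mu\Pi)^{-1}z,\qquad b_j=P\hat e/\lambda+(\mu-a_{j+1})\Pi\hat e,\qquad \hat\beta_j=Jb_j. \tag{6}$$

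The matrices $A$, $P$ and $\Pi$ are unchanged by the transformations in (3), and it follows that $\hat\beta_j\in\mathscr E_{m+j}$. For $j=0$,

$$\hat\beta_0=\frac{c_0\theta_n^2}{1+c_0\theta_n^2}\,Jy .$$

This is the oracle James-Stein estimator of Dicker (2013) if $d<n-1$, and the estimator behind Theorem 1(c) if $d>n+1$.

**Theorem 2.** *Suppose that $d/n\to\rho\in(0,\infty)$ and that $j=j_n\ge0$ satisfies $j(s+j)=O(n)$. Then, for $V\in\Theta^d(\eta^2)$,*

$$r_{m+j}(\eta^2)=\eta^2-\theta_n^2+a_{j+1}+o(1),\qquad R_V(\hat\beta_j)=r_{m+j}(\eta^2)+o(1).$$

Larger values of $j$ are handled by monotonicity in Section 5.

### 4.2. A reduced model

Both cases, $d\le n$ and $d>n$, reduce to one problem in dimension $p$. Let $W\sim W_p(q)$, let $u$ be uniform on the sphere of radius $\theta$ in $\mathbb R^p$, and let $e\sim N(0,I_p)$, all independent. Put

$$A=W^{-1},\qquad g=W^{1/2}u,\qquad z=g+e. \tag{7}$$

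A *$j$-product rule* observes $z$, requests $j$ adaptive products with $A$, and returns a vector $b$ with loss $\|b-g\|_A^2$. Formula (6), with $\mathbb R^p$ in place of $\mathrm{col}(X)$, defines such a rule $b_j$.

**Proposition 1.** *Assume the conditions of Theorem 2, and let the radius in (7) satisfy $\theta-\theta_n\to0$.*

*(a) Every sequence of $j$-product rules satisfies $\|b-g\|_A^2\ge a_{j+1}-o_P(1)$.*

*(b) $E\|b_j-g\|_A^2=a_{j+1}+o(1)$. For large $n$, this risk is also bounded uniformly over all radii $\theta\in(0,\eta]$.*

The following notation is used in the proofs. Count the output of a rule as its $(j+1)$st query. We may assume that the queries are linearly independent, since a redundant query can be replaced by a new one. Let $\mathcal U_i$ be the span of the first $i$ queries, and let $\mathcal N_i=(A\mathcal U_i)^\perp$. Write

$$g=h_i+g_i,\qquad h_i\in\mathcal U_i,\quad g_i\in\mathcal N_i,\qquad D_i=\|g_i\|_A^2=\theta^2-\|h_i\|_A^2 .$$

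The loss of the rule is at least $D_{j+1}$. From now on, $v_i$ denotes a unit vector spanning $\mathcal U_{i+1}\cap\mathcal N_i$. It is a function of $z$ and the first $i$ products. If $\varphi_i$ is the Euclidean angle between $v_i$ and $g_i$, Lemma B3 gives the exact identity

$$\frac1{D_{i+1}}-\frac1{D_i}=\frac{(\chi_i\cot\varphi_i+\xi_i)^2}{\|g_i\|^2}, \tag{8}$$

where $\chi_i^2\sim\chi^2_{s+2i+1}$ and $\xi_i\sim N(0,1)$ are independent of each other and of the past. Lemma B4 shows that $\|g_i\|$ and the smallest attainable angle are asymptotically functions of $D_i$ alone, whatever the earlier queries were. Thus a rule cannot profit later from a query that does little now. Krylov queries attain the smallest angle at every step, and (8) then becomes (5).

## 5. Comparative analysis

### 5.1. James-Stein and ridge estimators

For $\rho\neq1$, put $c=|1-\rho|/\min(1,\rho)$ and $\theta^2=\eta^2\min(1,1/\rho)$. Let $x_+>0>x_-$ be the roots of $x^2+(1+c\theta^2)x-\theta^2=0$, and define

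$$\kappa=\frac{\theta^2-x_+}{\theta^2-x_-},\qquad \Lambda=\frac{1+c}{(1+c\theta^2/x_+)^2}.$$

Since $x_+<\theta^2$, we have $0<\kappa<1$ and $0<\Lambda<\min(\rho,1/\rho)$.

**Corollary 1.** *Suppose that $d/n\to\rho\in(0,\infty)\setminus\{1\}$. For fixed $j\ge0$,*

$$r_{m+j}(\eta^2)\to R_r(\eta^2,\rho)+(x_+-x_-)\frac{\kappa\Lambda^{j+1}}{1-\kappa\Lambda^{j+1}} .$$

*If $j\to\infty$, then $r_{m+j}(\eta^2)\to R_r(\eta^2,\rho)$.*

Each product multiplies the limiting excess over ridge regression by less than $\Lambda$. Table 1 gives some values. In its first row, a single product closes more than 96% of the gap between James-Stein and ridge regression.

**Table 1.** *Limit of $r_{m+j}(\eta^2)$ for $\eta^2=5$. With fewer than $m$ products the risk is $5$.*

| $\rho$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ | Ridge |
|---|---|---|---|---|---|
| 0.5 | 0.833 | 0.745 | 0.742 | 0.742 | 0.742 |
| 0.8 | 2.222 | 1.639 | 1.465 | 1.408 | 1.378 |
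| 1.25 | 3.000 | 2.500 | 2.333 | 2.273 | 2.236 |
| 2 | 3.214 | 3.116 | 3.109 | 3.109 | 3.108 |

### 5.2. The case $d/n\to1$

As $\rho\to1$, the factor $\Lambda$ tends to one and the recursion becomes a differential equation.

**Corollary 2.** *Suppose that $d/n\to1$, $j\ge 0$ and $j(s+j)/n\to t\in[0,\infty]$. With $\omega=\sqrt{1+4\eta^2}$,*

$$r_{m+j}(\eta^2)\to\eta^2\,\frac{\omega+\tanh(\omega t/2)}{\omega+(1+2\eta^2)\tanh(\omega t/2)}. \tag{9}$$

The limit decreases strictly from $\eta^2$ at $t=0$ to $R_r(\eta^2,1)=(\omega-1)/2$ at $t=\infty$. When $d=n$, we have $t=\lim k^2/n$. An equivariant estimator then gains nothing from $o(\sqrt n)$ products, while $k\gg\sqrt n$ products are as good as the whole matrix.

On the coarser scale $k\asymp n$, equivariance can be dropped altogether.

**Corollary 3.** *Suppose that $d/n\to\rho\in(0,\infty)$ and $k/n\to\alpha$. The minimax risk over $\Theta^d(\eta^2)$, among all $k$-product estimators, tends to $\eta^2$ if $\alpha<\rho-1$ and to $R_r(\eta^2,\rho)$ if $\alpha>(\rho-1)_+$.*

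### 5.3. Other iterative methods and lower bounds

For $d\le n$, the estimator $\hat\beta_j$ lies in the space searched by conjugate gradients for the ridge equations, with preconditioner $X^TX$. Preconditioning by a sample covariance is an established idea; see Shamir, Srebro and Zhang (2014). The closest sharp result known to us is that of Lacotte and Pilanci (2020). They solve least squares problems using a Gaussian sketch of aspect ratio $\rho<1$, and show that the best limiting relative error after a fixed number $k$ of steps is $\rho^k$, among methods confined to the span of the preconditioned gradients. Theorem 2 concerns statistical risk, imposes no span condition, and includes $\rho\ge1$ and growing numbers of products. Lu, Goodhill and Hu (2026) use Krylov spaces of the sample covariance for spectral shrinkage, with no access to $\Sigma$.

Celentano, Montanari and Wu (2020) characterize the optimal error of general first-order methods by a scalar recursion. Their resource is a fixed number of products with the design matrix, whose use is free here.

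Several of our tools come from query complexity. Tracking the part of a hidden vector captured by the queries is the approach of Simchowitz, El Alaoui and Recht (2018). Braverman et al. (2020) showed that a Wishart matrix leaves a Wishart remainder after adaptive products. Lemma B1 and the first step of Lemma B3 adapt that argument to the inverse Wishart law. Lemma B2 uses a resisting oracle in the sense of Nemirovsky and Yudin (1983). General reductions from adaptive algorithms to Krylov methods are given by Chewi et al. (2023) and Shamir (2026); see also Dereziński, Epperly and Meyer (2026). We work with (8) instead, because $z$ and $A$ are dependent in (7) and because (9) needs exact constants when $k^2/d$ has an arbitrary limit.

## 6. Discussion

### 6.1. Scope of the lower bounds

Theorem 1(b) and Corollary 3 apply to all $k$-product estimators. The exact values in Theorem 2 and Corollaries 1–2 are optimal within the LiSc class. We do not claim that they are minimax outside it: $GL(d)$ is not amenable, so the Hunt-Stein theorem is unavailable. The proof of Theorem 1(b) uses nearly singular covariance matrices and does not apply under a known bound on the condition number.

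### 6.2. Practical implications

The queries in (6) do not involve $\eta$, which enters only through three scalars. When $\rho<1$, these may be computed from the consistent estimator $\hat\eta_+^2$ of Dicker (2013). The loss then has the same limit in probability, because Step 2 in the proof of Proposition 1 uses only the limits of these scalars.

In that regime, a few passes through a large unlabeled sample can replace the estimation of a $d\times d$ matrix. When $d$ substantially exceeds $n$ and $\Sigma$ is arbitrary, no such shortcut exists. We have assumed exact products and Gaussian predictors, and have not studied departures from either assumption.

## Appendices

### Appendix A

*Proof of Theorem 1.* (a) Let $\hat\beta\in\mathscr E_k$ with $k<m$. Extend its list of queries to length $m$, with its own output as the last query, and apply Lemma B2. For each matrix $\Sigma=\Sigma(K')$ constructed there, $\Sigma\hat\beta$ lies in the span of the answers $w_1,\dots,w_m$. By (14), it also lies in the row space of $X$. These subspaces meet only at zero, so $b(y,K'+\Delta(y))=0$ for all $K'\in PD(n)$. Since $\Delta(y)$ can be made arbitrarily small, $b\equiv0$.

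(b) By adding queries, we may take $k=d-n-1$. Let $\sigma=1$ and $\Sigma\sim W_d(\nu)$, where $\nu$ runs through a sequence in $(d-1,d]$ decreasing to $d-1$. Let $\beta$ be an eigenvector for the least eigenvalue $\lambda_{\min}(\Sigma)$, scaled so that $\beta^T\Sigma\beta=\eta^2$. The loss is at least

$$\big\{\eta^2-2\eta\,\lambda_{\min}(\Sigma)^{1/2}\|\hat\beta\|\big\}_+ .$$

Also $\lambda_{\min}(\Sigma)\le1/(\Sigma^{-1})_{dd}\sim\chi^2_{\nu-d+1}$, which tends to zero in probability. It therefore suffices to show that $\|\hat\beta\|$ is tight as $\nu\downarrow d-1$.

First run the estimator with a fixed vector $y$. Up to a constant free of $\nu$, the density of $(X,\Sigma)$ is

$$\frac{|\Sigma|^{(\nu-d-1-n)/2}}{2^{\nu d/2}\,\Gamma_d(\nu/2)}\exp\{-\tfrac12\mathrm{tr}\,\Sigma-\tfrac12\mathrm{tr}(X\Sigma^{-1}X^T)\}.$$

For each $X$, use the coordinates $(\tau,\Sigma')$ of Lemma B1; here $\Sigma'$ has order $n+1$. Then $|\Sigma|=|\Sigma_{11}||\Sigma'|$. Up to functions of $(X,\tau)$, the two traces are $\mathrm{tr}\,\Sigma'$ and $\mathrm{tr}(E\Sigma'^{-1}E^T)$, where $E=XOC$ is an $n\times(n+1)$ function of $(X,\tau)$. Rotate so that the last column of $E$ vanishes, and write

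$$\Sigma'=\begin{pmatrix}G+ff^T/t&f\\ f^T&t\end{pmatrix}.$$

This substitution has Jacobian one. We have $|\Sigma'|=t|G|$ and $\mathrm{tr}\,\Sigma'=\mathrm{tr}\,G+t+\|f\|^2/t$, while $E\Sigma'^{-1}E^T$ does not involve $(f,t)$. Integration over $f$ and $t$ gives the factor

$$(2\pi)^{n/2}\,2^{(\nu-d+1)/2}\,\Gamma\{(\nu-d+1)/2\},$$

which cancels the only unbounded factor of $\Gamma_d(\nu/2)$. Hence $(X,\tau,G)$ has density $C_\nu H_\nu$, where

$$H_\nu=(|\Sigma_{11}||G|)^{\nu/2}H,$$

the function $H\ge 0$ is free of $\nu$, and the constants $C_\nu$ are bounded away from $0$ and $\infty$ on $(d-1,d]$. Fatou's lemma shows that $H_{d-1}$ is integrable, and $H_\nu\le H_{d-1}+H_d$. All these densities therefore have a common integrable majorant. Since $\hat\beta$ is a function of $(X,\tau)$,

$$\pi_y(L)=\sup_\nu P_\nu\{\|\hat\beta(y,X,\Sigma)\|>L\}\to0\qquad(L\to\infty).$$

Now let $y$ follow (1). Its conditional density given $(X,\Sigma)$ is at most one, and its marginal law is $N\{0,(1+\eta^2)I\}$. Thus

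$$\sup_\nu P_\nu(\|\hat\beta\|>L)\le P(\|y\|>T)+\int_{\|y\|\le T}\pi_y(L)\,dy .$$

Letting $L\to\infty$ and then $T\to\infty$ proves tightness.

(c) The estimator $tJy$ belongs to $\mathscr E_{d-n}$. Take $\Sigma=I$ and $\sigma=1$. Since $E(JX)=(n/d)I$ and $E\,\mathrm{tr}(XX^T)^{-1}=n/(d-n-1)$, its risk is

$$\eta^2-2t\theta_n^2+t^2\{\theta_n^2+n/(d-n-1)\}.$$

Minimize over $t$. □

*Proof of Proposition 1.* The assumptions give $j=O(\sqrt p)$ and $\sum_{i\le j}(s+2i+1)/p=O(1)$. By (5), $a_i\le\theta_n^2$ and $1+1/a_{i+1}\le(1+c_i)(1+1/a_i)$. So $a_0,\dots,a_{j+1}$ are bounded away from $0$ and $\infty$. In this proof, $c=s/p$ and $C$ denotes a constant.

*Step 1: the recursion.* Put $Y_i=1/D_i$. Direct calculation gives

$$\Phi_i(Y):=\frac1{F(1/Y;c_i,\theta_n^2)}=c_i+\frac{(1+c_i)Y}{1+c_i\theta_n^2Y}=Y+c_i\psi_i(Y),$$

where

$$\psi_i(Y)=1+\frac{Y(1-\theta_n^2Y)}{1+c_i\theta_n^2Y}.$$

By Lemma B4(b)–(c), and because $\max_{i\le j}|c_i-c|\to0$, we have uniformly in $i\le j$

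$$\frac{p\cot^2\varphi_i}{\|g_i\|^2}\le\frac{D_i(1+\mu_i)-\theta^2}{D_i\mu_i}+o_P(1)=\psi_i(Y_i)+o_P(1). \tag{10}$$

Equality holds for the Krylov queries $z,Az,\dots,A^jz$.

Let $\mathcal G_i$ be the $\sigma$-field generated by $z$, $g$ and the first $i$ products. Let $\Omega_i\in\mathcal G_i$ be the event that $Y_i$, $p/\|g_i\|^2$ and $\cot^2\varphi_i$ are at most $C$, and that the left side of (10) is at most $\psi_i(Y_i)+\delta_n$. For Krylov queries, require also that it be at least $\psi_i(Y_i)-\delta_n$. For large $C$ and a suitable sequence $\delta_n\to0$, the event $\Omega=\bigcap_{i\le j}\Omega_i$ has probability tending to one. By (8), on $\Omega_i$,

$$E(Y_{i+1}-Y_i\mid\mathcal G_i)=\frac{(s+2i+1)\cot^2\varphi_i+1}{\|g_i\|^2}\le c_i\psi_i(Y_i)+\zeta_i,$$

$$\mathrm{Var}(Y_{i+1}\mid\mathcal G_i)\le C(s+2i+1)/p^2,$$

where $\zeta_i=c_i\delta_n+C/p$ satisfies $\sum_{i\le j}\zeta_i\to0$. The martingale

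$$Z_i=\sum_{l<i}1_{\Omega_l}\{Y_{l+1}-E(Y_{l+1}\mid\mathcal G_l)\}$$

has $EZ_{j+1}^2=O(1/p)$, so $\max_i|Z_i|=o_P(1)$ by Doob's inequality.

On $\Omega$, write $\Phi_i(Y_i)-\Phi_i(1/a_i)=L_i(Y_i-1/a_i)$. The formula for $\Phi_i$ shows that $L_i\ge0$ and $|L_i-1|\le Cc_i$. The differences $x_i=Y_i-1/a_i-Z_i$ satisfy $x_0=o(1)$ and

$$x_{i+1}\le L_ix_i+(L_i-1)Z_i+\zeta_i .$$

Products of the $L_i$ are bounded, since $\sum c_i=O(1)$. Iteration gives $Y_{j+1}\le1/a_{j+1}+o_P(1)$, which proves (a). For Krylov queries, the reverse inequality holds with $-\zeta_i$ in place of $\zeta_i$, so

$$D_j=a_j+o_P(1),\qquad D_{j+1}=a_{j+1}+o_P(1). \tag{11}$$

*Step 2: the loss of $b_j$.* Use the Krylov queries and the notation of Lemmas B3–B4, with $v=v_j=\hat w_j$. By (11), $\mu_j=\mu+o_P(1)$, and it suffices to show that $\|b_j-h_{j+1}\|_A=o_P(1)$.

Put $\bar e=e+g_j^\perp$. Then

$$z=h_j+\gamma_jv+\bar e,\qquad \Pi\bar e=(\|w_j\|-\gamma_j)v .$$

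Given $\mathcal H_j$ and its length, $g_j^\perp$ has uniform direction in a subspace of dimension $p-j-1$. Since $P\preceq W$ has rank $j$,

$$\|Pg_j^\perp\|_A^2=(g_j^\perp)^TPg_j^\perp=O_P(jp).$$

Lemma B4(a) now gives $\|h_j-P\bar e/\lambda\|_A=o_P(1)$, so the same vector has Euclidean norm $o_P(\sqrt p)$. Together with Lemma B4(d), this yields

$$\|(I+P/\lambda+\mu\Pi)\bar e-z\|=o_P(\sqrt p).$$

The matrix here is at least $I$, so $\|\hat e-\bar e\|=o_P(\sqrt p)$. Both $P$ and $I-\Pi$ have range in $\mathcal U_{j+1}$. Hence $\hat e\in\mathcal U_{j+1}$, and $\Pi\hat e$ is a multiple of $v$. Consequently

$$\|P\hat e/\lambda-h_j\|_A=o_P(1),\qquad (\mu-a_{j+1})\Pi\hat e=\Big\{\frac{c_j(1+\mu)}{1+c_j(1+\mu)}\gamma_j+o_P(\sqrt p)\Big\}v. \tag{12}$$

On the other hand, $h_{j+1}=h_j+\alpha v$ with $\alpha=v^TAg_j/v^TAv$. By passing to subsequences, assume that $c$ converges.

Suppose that its limit is positive. Then $\chi_j^2/s\to1$ in probability. By (15) and Lemma B4(b), $\|v\|_A^2=O_P(1/p)$ and

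$$\alpha=\frac{\gamma_j+o_P(\sqrt p)}{\cos^2\varphi_j+\sin^2\varphi_j\,\|g_j\|^2/(sD_j)}=\frac{\gamma_j}{1+1/\{c(1+\mu)\}}+o_P(\sqrt p).$$

Here we used $\|g_j\|^2/(sD_j)=1+D_j/(c\theta^2)+o_P(1)$. Comparison with (12) proves the claim.

Suppose instead that $c\to0$. Then $\|\alpha v\|_A^2=D_j-D_{j+1}=o_P(1)$ by (11). It remains to show that $\Xi=\|(\mu-a_{j+1})\Pi\hat e\|_A^2$ is $o_P(1)$, which follows from the next step.

*Step 3: moments.* We have $\|P\hat e/\lambda\|_A^2\le\|z\|^2/\lambda$, which is bounded in $L^2$. Since $0\le\mu-a_{j+1}\le Cc_j$ and $\|\Pi\hat e\|\le\|z\|$, (15) gives

$$\Xi\le Cc_j^2\|z\|^2\Big\{\frac{D_j}{\|g_j\|^2}\Big(1+\frac{\xi_j^2}{\chi_j^2}\Big)+\frac1{\chi_j^2}\Big\}. \tag{13}$$

Each fixed moment of $\|z\|^2/p$ is bounded, and Lemma B3(a) gives the same for $pD_j/\|g_j\|^2$. The pair $(\chi_j,\xi_j)$ is independent of these variables, and $E\chi_j^{-2}=1/(pc_j)$ if $c_j>0$. If $c_j=0$, then $\Xi=0$. Thus $E\Xi=O(c_j)$, uniformly over $\theta$ in bounded sets. This completes Step 2 and proves the uniform bound in (b).

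If $c$ has a positive limit, (13) is also bounded in $L^2$. In both cases the loss is uniformly integrable, and (b) follows. □

*Proof of Theorem 2.* LiSc estimators have constant risk, so take $\Sigma=I$, $\sigma=1$, and $\beta$ uniform on the sphere of radius $\eta$. Proposition 1 holds for every sequence of rules and radii. By conditioning, it extends to rules that use independent randomization, and to independent random radii $\theta\le\eta$ with $\theta-\theta_n=o_P(1)$. We treat the subsequences $d\le n$ and $d>n$ separately.

Let $d\le n$. Write $X=QW^{1/2}$, where $W=X^TX\sim W_d(n)$ is independent of $Q$. Then $g=W^{1/2}\beta$ and $z=Q^Ty$ follow (7) with $\theta=\eta$. For $\hat\beta\in\mathscr E_j$, (3) gives

$$\hat\beta(y,X,I)=W^{-1/2}b,\qquad b=\hat\beta(y,Q,W^{-1}),\qquad \|\hat\beta-\beta\|^2=\|b-g\|_{W^{-1}}^2 .$$

The pair $(Q,y-Qz)$ is independent of $(W,g,z)$, so $b$ is a randomized $j$-product rule. For $\hat\beta_j$ it is the rule $b_j$. Proposition 1 gives both assertions.

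Let $d>n$. Put $K=XX^T\sim W_n(d)$, $g=X\beta$ and $u=K^{-1/2}g$. The vector $u$ is independent of $X$ and is distributed as the first $n$ coordinates of $\beta$. So $(K,g,y)$ follows (7) with the random radius $\|u\|=\theta_n+o_P(1)$. By (14), the loss of a LiSc estimator is

$$\eta^2-\|u\|^2+\|b(y,K)-g\|^2_{K^{-1}} .$$

Proposition 1(b) gives the risk of $\hat\beta_j$.

For the lower bound, let $\hat\beta\in\mathscr E_{m+j}$. Take $\Delta(y)\preceq\delta I$ from Lemma B2, and put $K'=K-\Delta(y)$. The triple $(y,g,K)$ has a Lebesgue density $f$. Its total variation distance from $(y,g,K')$ is at most

$$\int\sup_{\|\Delta\|\le\delta}\iint|f(y,g,K+\Delta)-f(y,g,K)|\,dK\,dg\,dy .$$

For fixed $n$ and $d$, this tends to zero with $\delta$, by continuity of translation in $L^1$ and dominated convergence. Choose $\delta$, depending on $n$, so that this distance and $P\{\delta>\lambda_{\min}(K)/n\}$ are both at most $1/n$.

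By Lemma B2, whenever $K'$ is positive definite, $b(y,K)$ is the output of a $j$-product rule applied to $(y,K'^{-1})$. Proposition 1(a) and the total variation bound give

$$\|b(y,K)-g\|^2_{K'^{-1}}\ge a_{j+1}-o_P(1).$$

With probability tending to one, $K'$ is positive definite and $K^{-1}\succeq(1-1/n)K'^{-1}$. The loss is therefore at least $\eta^2-\theta_n^2+a_{j+1}-o_P(1)$. Since it is non-negative, the bound on the risk follows. □

*Proof of Corollaries 1–3.* For $\rho\ne1$ and fixed $j$, the number $a_{j+1}$ converges to the $(j+1)$st iterate of $F=F(\cdot\,;c,\theta^2)$ at $\theta^2$. This Möbius map has fixed points $x_\pm$, and $F'(x_+)=\Lambda$. Hence

$$\frac{F(x)-x_+}{F(x)-x_-}=\Lambda\,\frac{x-x_+}{x-x_-}.$$

Substitution in (2) shows that $\eta^2-\theta^2+x_+=R_r(\eta^2,\rho)$. This proves Corollary 1 for fixed $j$. The case $j\to\infty$ follows from monotonicity and (4).

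For $\rho=1$ and $t<\infty$, we have $\max_{i\le j}c_i\to0$, $\sum_{i\le j}c_i\to t$, and

$$a_{i+1}-a_i=c_i(\theta_n^2-a_i-a_i^2)+O(c_i^2).$$

This is an Euler scheme for $a'=\eta^2-a-a^2$ with $a(0)=\eta^2$, whose solution is (9). If $t=\infty$, then for each finite $t'$ there are $j'\le j$ with $j'(s+j')/n\to t'$. Monotonicity and (4) complete the proof of Corollary 2.

In Corollary 3, the first case is Theorem 1(b) together with the zero estimator. In the second, Corollaries 1–2 give the upper bound and (2) gives the lower bound. □

### Appendix B

**Lemma B1.** *Fix a measurable rule that makes $k$ linearly independent adaptive queries to $S\in PD(\ell)$. There are coordinates $(\tau,S')$ for $S$, preserving Lebesgue measure, with the following properties. The vector $\tau$ carries the same information as the $k$ products, and $S'$ ranges freely over $PD(\ell-k)$. There is an orthogonal matrix $O=O(\tau)$ whose first $k$ columns span the queries, such that the blocks $S_{11}$ and $S_{12}$ of $O^TSO$ are functions of $\tau$, and $S'=S_{22}-S_{21}S_{11}^{-1}S_{12}$. Moreover,*

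$$|S|=|S_{11}||S'|,\qquad O^TS^{-1}O=\begin{pmatrix}S_{11}^{-1}&0\\0&0\end{pmatrix}+CS'^{-1}C^T,\qquad C=\begin{pmatrix}-S_{11}^{-1}S_{12}\\ I\end{pmatrix}.$$

*Proof.* Orthonormalizing the queries does not change the information that they give. Rotate the first query to the first coordinate, and record the first column of the matrix. Next, apply to the remaining principal block a rotation that takes the second query to its first coordinate, and record the first column of that block. Continue for $k$ steps, and let $\tau$ list the recorded columns.

Each rotation depends only on columns already recorded, and orthogonal conjugation preserves Lebesgue measure on symmetric matrices. By Fubini's theorem, $S\mapsto(\tau,S_{22})$ preserves Lebesgue measure. Given $\tau$, the passage to $S'$ is a translation. The last display consists of the usual block formulas. □

**Lemma B2.** *Let $d>n$. Every LiSc estimator has the form*

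$$\hat\beta=\Sigma^{-1}X^TK^{-1}b(y,K),\qquad K=X\Sigma^{-1}X^T. \tag{14}$$

*If $\hat\beta\in\mathscr E_{m+j}$ and $\delta>0$, there is a measurable matrix $0\preceq\Delta(y)\preceq\delta I$ such that, for all $K'\in PD(n)$, the vector $b(y,K'+\Delta(y))$ can be computed from $y$ and $j$ adaptive products with $K'^{-1}$.*

*Proof.* Let the columns of $N$ be a $\Sigma$-orthonormal basis of $\ker X$, and put $B=(J\ \ N)$. Then $XB=(I\ \ 0)$ and $B^T\Sigma B=\mathrm{diag}(K^{-1},I)$, so

$$\hat\beta(y,X,\Sigma)=B\,\hat\beta\{y,(I\ \ 0),\mathrm{diag}(K^{-1},I)\}.$$

Replacing $N$ by $-N$ shows that the last $m$ coordinates of the second factor vanish. This proves (14).

Now fix $y$ and $X=(I\ \ 0)$. We answer the first $m$ queries before choosing $\Sigma$, by constructing vectors $v_i$ and answers $w_i$ with $w_l^Tv_i=0$ for $l\ne i$. If the $i$th query is $v$, put

$$v_i=v-\sum_{l<i}v_l\,\frac{w_l^Tv}{w_l^Tv_l}.$$

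If this vanishes, take instead any nonzero $v_i$ orthogonal to $w_1,\dots,w_{i-1}$.

The space $\{v_1,\dots,v_{i-1}\}^\perp$ is complementary to $\mathrm{span}(w_1,\dots,w_{i-1})$. So it is not contained in the span of $w_1,\dots,w_{i-1}$ and the rows of $X$, which has dimension less than $d$. Nor is it contained in $v_i^\perp$. Choose $w_i$ in it and outside both of these subspaces, scaled so that

$$w_i^Tv_i>0,\qquad \|Xv_i\|^2/(w_i^Tv_i)\le\delta/m .$$

Answer the query $v$ by linearity, as if $\Sigma v_l=w_l$ for $l\le i$. The choices can be made measurably, for instance by projecting the first suitable vector in an enumeration of $\mathbb Q^d$.

The rows of $X$ and the $w_i$ form a basis of $\mathbb R^d$. So there is a unique $J_0$ with $XJ_0=I$ and $w_i^TJ_0=0$ for all $i$. Define

$$\Sigma(K')^{-1}=\sum_{i\le m}\frac{v_iv_i^T}{w_i^Tv_i}+J_0K'J_0^T,\qquad \Delta(y)=\sum_{i\le m}\frac{Xv_iv_i^TX^T}{w_i^Tv_i}.$$

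Then $\Sigma(K')$ is positive definite, agrees with all $m$ answers, and satisfies $X\Sigma(K')^{-1}X^T=K'+\Delta(y)$. In the known basis $(v_1,\dots,v_m,J_0)$, its quadratic form is $\mathrm{diag}(w_1^Tv_1,\dots,w_m^Tv_m,K'^{-1})$. Each remaining query can therefore be answered with one product by $K'^{-1}$. Finally, $b=X\hat\beta$. □

The last two lemmas concern model (7), for large $p$ and $0\le i\le j$. Put $p_i=p-i$, $q_i=q+i$ and $s_i=s+2i$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal N_i$. Let $P_i=U(U^TAU)^{-1}U^T$ for any basis $U$ of $\mathcal U_i$, so that $h_i=P_iAg$. Let $\mathcal H_i$ be generated by $z$, $h_i$ and the first $i$ products, and let $\mathcal G_i=\sigma(\mathcal H_i,g)$. Define

$$w_i=\Pi_i(z-h_i)=g_i+\Pi_ie,\qquad \hat w_i=w_i/\|w_i\|,\qquad g_i=\gamma_i\hat w_i+g_i^\perp,$$

where $g_i^\perp\perp\hat w_i$. If $w_i=0$, take $\hat w_i=v_i$.

**Lemma B3.** *(a) Given $\mathcal H_i$, the vector $g_i$ has density on $\mathcal N_i$ proportional to*

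$$\|x\|^{s_i}\exp\{w_i^Tx-\tfrac12(1+1/D_i)\|x\|^2\}.$$

*In particular, $(1+1/D_i)\|g_i\|^2$ is conditionally stochastically larger than $\chi^2_{q_i}$.*

*(b) There are $\chi_i^2\sim\chi^2_{s_i+1}$ and $\xi_i\sim N(0,1)$, independent of each other and of $\mathcal G_i$, such that, with $t_i=\cos\varphi_i+(\xi_i/\chi_i)\sin\varphi_i$,*

$$v_i^TAg_i=\frac{D_it_i}{\|g_i\|},\qquad v_i^TAv_i=\frac{D_it_i^2}{\|g_i\|^2}+\frac{\sin^2\varphi_i}{\chi_i^2}. \tag{15}$$

*Consequently (8) holds.*

*Proof.* Consider the reference law under which $z\sim N(0,I)$ is independent of $(W,u)$. The true law has likelihood ratio $\exp(z^Tg-\|g\|^2/2)$ with respect to it. We first work under the reference law, with $z$ fixed.

The density of $A$ is proportional to $|A|^{-(p+q+1)/2}\exp(-\frac12\mathrm{tr}A^{-1})$. In Lemma B1, the columns of $OC(C^TC)^{-1/2}$ are an orthonormal basis of $\mathcal N_i$. In this basis, the restriction of the form $A$ is $A_{\mathcal N}=(C^TC)^{-1/2}A'(C^TC)^{-1/2}$. Given the first $i$ products, its density is therefore proportional to

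$$|A_{\mathcal N}|^{-(p+q+1)/2}\exp(-\tfrac12\mathrm{tr}A_{\mathcal N}^{-1}).$$

Since $p+q=p_i+q_i$, this says that $A_{\mathcal N}^{-1}\sim W_{p_i}(q_i)$.

Given $A$, the vector $g$ is uniform on the sphere of radius $\theta$ for the $A$-inner product. Its coordinates in an $A$-orthonormal basis of $\mathcal U_i$, chosen as a function of the products, are thus independent of $A$. Given $A$ and these coordinates, $g_i$ is uniform on the $A$-sphere of squared radius $D_i$ in $\mathcal N_i$. Hence, given $\mathcal H_i$, the pair $(A_{\mathcal N}^{-1},g_i)$ is distributed as $(MM^T,D_i^{1/2}M\mathbf e_1)$. Here $\mathbf e_1$ is the first coordinate vector, and $M$ is the square root of a $W_{p_i}(q_i)$ matrix times an independent Haar orthogonal matrix.

A law invariant under left and right rotations is determined by its singular values. We may therefore write $M=O'T$, where $O'$ is Haar and independent of the upper triangular Bartlett factor

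$$T=\begin{pmatrix}T_{11}&\ell^T\\0&T_2\end{pmatrix},\qquad T_{11}^2\sim\chi^2_{q_i},\quad \ell\sim N(0,I),\quad T_2^TT_2\sim W_{p_i-1}(q_i-1),$$

whose three blocks are independent. So $g_i=D_i^{1/2}T_{11}O'\mathbf e_1$ has density proportional to $\|x\|^{s_i}\exp\{-\|x\|^2/(2D_i)\}$. Multiplication by the likelihood ratio gives the density in (a). The stochastic ordering follows because the spherical average of $\exp(w_i^Tx)$ is non-decreasing in $\|x\|$.

The likelihood ratio is $\mathcal G_i$-measurable, so (b) may be checked under the reference law. Conditioning on $g_i$ fixes $T_{11}=\|g_i\|/D_i^{1/2}$ and $O'\mathbf e_1$. Then $O'^Tv_i=(\cos\varphi_i,\ f\sin\varphi_i)$, where $f$ is a uniform unit vector independent of $(\ell,T_2)$. Put

$$\chi_i=1/\|T_2^{-1}f\|,\qquad \xi_i=-\chi_i\,\ell^TT_2^{-1}f .$$

Since $f$ is uniform, $\chi_i^{-2}$ is distributed as $f^T(T_2^TT_2)^{-1}f$, so $\chi_i^2\sim\chi^2_{s_i+1}$. The variable $\xi_i$ is standard normal given $(T_2,f)$. Now

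$$M^{-1}v_i=(t_i/T_{11},\ T_2^{-1}f\sin\varphi_i),\qquad M^{-1}g_i=D_i^{1/2}\mathbf e_1,$$

and taking inner products gives (15). Finally, $D_{i+1}=D_i-(v_i^TAg_i)^2/v_i^TAv_i$, which gives (8). □

**Lemma B4.** *Assume the conditions of Proposition 1, and put $\mu_i=D_i+\theta^2s/p$. For any sequence of rules, $\min_{i\le j}D_i$ exceeds a positive constant with probability tending to one. Moreover, the following hold, with remainders uniform over $i\le j$.*

*(a) $\|h_i-P_ie/\lambda\|_A=o_P(1)$.*

*(b) $\|g_i\|^2/\lambda=D_i\mu_i+o_P(1)$ and $\|g_i^\perp\|^2/\|g_i\|^2=\theta^2/\{D_i(1+\mu_i)\}+o_P(1)$.*

*(c) $\sin^2\varphi_i\ge\|g_i^\perp\|^2/\|g_i\|^2-o_P(1)$. For Krylov queries, $v_i=\pm\hat w_i$, so equality holds with no remainder.*

*(d) $\gamma_j=\mu_j(\|w_j\|-\gamma_j)+o_P(\sqrt p)$.*

*Proof.* We use Stein's integration by parts. For a density $f$ and a vector field $\phi$, put $S=\mathrm{div}\,\phi+\phi^T\nabla\log f$. Then

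$$ES=0,\qquad ES^2=-E(\phi^T\nabla S). \tag{16}$$

We apply this on a sphere and to the density in Lemma B3(a). The latter has Gaussian tails, and the boundary terms at the origin vanish for the fields below when $p_i\ge3$. Recall also that each fixed moment of $\|W\|/p$ is bounded.

(a) Given $(z,W)$, the density of $u$ on its sphere is proportional to $\exp(-\frac12\|z-W^{1/2}u\|^2)$. The vectors $o_l=W^{-1/2}v_l/\|v_l\|_A$, $0\le l<j$, are orthonormal and are functions of $(z,W)$. The tangent field $\phi=o_l-u(u^To_l)/\theta^2$ has norm at most one and divergence $-(p-1)u^To_l/\theta^2$. It gives

$$S^{(l)}=o_l^T(W^{1/2}e-\tilde\lambda u),\qquad \tilde\lambda=(p-1+e^Tg)/\theta^2 .$$

Differentiating in $u$, with $e=z-W^{1/2}u$, we get

$$\|\nabla S^{(l)}\|\le2\|W\|+|\tilde\lambda|+\|W\|^{1/2}\|e\|/\theta .$$

So $E(S^{(l)})^2=O(p)$ by (16). For every $i\le j$,

$$\|P_ie-\tilde\lambda h_i\|_A^2=\sum_{l<i}(S^{(l)})^2\le\sum_{l<j}(S^{(l)})^2=O_P(jp).$$

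Since $e^Tg=O_P(\sqrt p)$, we have $\tilde\lambda/\lambda\to1$ in probability, and (a) follows. Using $e^Th_i=(P_ie)^TAh_i$, we also obtain

$$e^Tg_i=e^Tg-e^Th_i=-\lambda(\theta^2-D_i)+o_P(p). \tag{17}$$

(b) Condition on $\mathcal H_i$. The gradient of the log density in Lemma B3(a), evaluated at $g_i$, is $w_i-\Gamma_ig_i$, where

$$\Gamma_i=1+1/D_i-s_i/\|g_i\|^2 .$$

The fields $g_i$, $g_i^\perp$ and $\hat w_i$ give, respectively,

$$S_1=q_i+e^Tg_i-\|g_i\|^2/D_i,\qquad S_2=p_i-1-\Gamma_i\|g_i^\perp\|^2,\qquad S_3=\|w_i\|-\Gamma_i\gamma_i .$$

By (16) and the inequality $\|g_i\|^2\le D_i\|W\|$,

$$ES_1^2=q_i+E\{(1+1/D_i)\|g_i\|^2\}=O(p),$$

$$ES_2^2=2(p_i-1)+2s_iE(\|g_i^\perp\|^4/\|g_i\|^4)\le2q_i .$$

As $j=O(\sqrt p)$, both $S_1$ and $S_2$ are $o_P(p)$ uniformly in $i$. Combining the formula for $S_1$ with (17) gives

$$\|g_i\|^2/D_i=s+\lambda D_i+o_P(p)=\lambda\mu_i+o_P(p).$$

This is the first assertion in (b), and it implies

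$$\Gamma_i\|g_i\|^2=\lambda D_i(1+\mu_i)+o_P(p). \tag{18}$$

The formula for $S_2$ now gives

$$D_i(1+\mu_i)\,\|g_i^\perp\|^2/\|g_i\|^2=\theta^2+o_P(1).$$

The ratio of norms is at most one and $\mu_i$ is bounded. This proves the lower bound on $D_i$, and then the second assertion in (b).

(c) The vector $v_i$ is $\mathcal H_i$-measurable. Given $\mathcal H_i$, the direction of $g_i^\perp$ is uniform in a space of dimension $p_i-1$. Therefore

$$|\cos\varphi_i|\le\frac{|\gamma_i|}{\|g_i\|}+\frac{|v_i^Tg_i^\perp|}{\|g_i^\perp\|},\qquad E\max_{i\le j}\frac{(v_i^Tg_i^\perp)^2}{\|g_i^\perp\|^2}\le\frac{j+1}{p-j-1}\to0,$$

which proves the inequality. The Krylov queries are almost surely linearly independent, because $A$ has distinct eigenvalues and $z$ has a density given $A$. For these queries, $z$, $h_i$ and $A\mathcal U_i$ all lie in $\mathcal U_{i+1}$. So $w_i\in\mathcal U_{i+1}\cap\mathcal N_i=\mathrm{span}(v_i)$.

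(d) By (16) and the stochastic ordering in Lemma B3(a),

$$E(S_3^2\mid\mathcal H_j)\le1+1/D_j+s_jE(\|g_j\|^{-2}\mid\mathcal H_j)\le2(1+1/D_j).$$

Hence $\|w_j\|=\Gamma_j\gamma_j+O_P(1)$. By (b) and (18), $\Gamma_j=(1+\mu_j)/\mu_j+o_P(1)$. Since $\gamma_j=O_P(\sqrt p)$, part (d) follows. □
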